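# Minimax density and quadratic functional estimation for circular convolution with an unknown drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circular random variable is observed at independent uniform times. Each observation is perturbed by a random error with known law and by an unknown drift of Hölder smoothness $\beta>0$. We assume that the density has Sobolev smoothness $s>1/2$, that the Fourier coefficients of the error are of order $|j|^{-p}$, and that all class parameters are known.

The minimax squared risk of estimating the density modulo rotation is
$$n^{-2s/(2s+2p+\max(1,1/\beta))}\vee n^{-8\beta/(4\beta+1)},$$
up to logarithmic factors in the first term when $\beta\le1$. For the quadratic functional it is
$$n^{-8s/(4s+4p+1+1/\beta)}\vee n^{-8\beta/(4\beta+1)}\vee n^{-1},$$
up to a logarithmic factor on one critical line. Thus a drift with $\beta>1$ costs nothing in the rate for the density, but slows down the quadratic functional below its elbow. For $\beta\le1$, deciding between two given densities can be as hard, up to logarithms, as estimating the density. The proof of this last fact uses a zero-free region of the marginal likelihood in the complex domain.

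## 1 Introduction

**The statistical model.** On the circle $\mathbb T=\mathbb R/\mathbb Z$ we observe the pairs $(T_i,Y_i)$, $i=1,\dots,n$, where
$$Y_i=X_i+\varepsilon_i+\psi(T_i)\pmod 1. \tag{1.1}$$
The times $T_i$ are uniform on $[0,1]$, the $X_i$ have an unknown density $f$, and the errors $\varepsilon_i$ have a known law $\varphi$. All these variables are independent. The unknown function $\psi:[0,1]\to\mathbb R$ is a systematic error, such as the drift of a clock or a compass. With $g=f\circledast\varphi$ denoting circular convolution, one observation has density $g(y-\psi(t))$.

Write $e(x)=\exp(2\pi\mathrm ix)$, $e_j(x)=e(jx)$ and $f_j=\int fe_{-j}$, so that $g_j=f_j\varphi_j$. Throughout we assume
$$c_\varphi^{-1}|j|^{-p}\le|\varphi_j|\le c_\varphi|j|^{-p}\quad(j\neq0),\qquad f\in\mathcal E:=\Big\{f\text{ density}:\sum_{j\ne0}|j|^{2s}|f_j|^2\le R^2\Big\}, \tag{1.2}$$
with $p\ge0$, $s>1/2$ and $R>0$. In particular, $f$ and $g$ are uniformly bounded.

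Let $\beta,L>0$ and let $\underline\beta$ be the largest integer strictly below $\beta$. The drift belongs to the class $\mathcal H$ of functions satisfying
$$\|\psi^{(i)}\|_\infty\le L\quad(1\le i\le\underline\beta),\qquad|\psi^{(\underline\beta)}(t)-\psi^{(\underline\beta)}(u)|\le L|t-u|^{\beta-\underline\beta}.$$
All constants depend only on $(s,R,p,c_\varphi,\beta,L)$, and all statements are for sufficiently large $n$.

**Related literature.** Without drift, density estimation in (1.1) is treated by Efromovich (1997) and Johannes and Schwarz (2013), and the rate is $n^{-2s/(2s+2p+1)}$. Our starting point is Schluttenhofer and Johannes (2020). They show that the risk for the quadratic functional is the maximum of a testing term and an elbow term, which under polynomial decay gives $n^{-8s/(4s+4p+1)}\vee n^{-1}$.

Model (1.1) is also a regression with circular response in which the error law is the target. On the real line, Efromovich (2005) attains the oracle risk for smooth error densities when the regression function is differentiable. For the error variance, Shen et al. (2020) find the rate $n^{-8\beta/(4\beta+1)}\vee n^{-1}$, which reappears below. The circle has an additional difficulty: $g$ may be almost uniform, and then the regression function cannot be estimated at all.

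Periodic signals of unknown shape and period are studied by Golubev (1988) and Castillo et al. (2006). Pletsch and Clark (2014) treat parametric phase models for photon arrival times. Nonparametric phases with a sinusoidal shape appear in Candès et al. (2008) and Helgason (2008). In multi-reference alignment the shifts are independent (Bandeira et al., 2020) or Markovian (Abraham et al., 2025). We know of no published determination of either risk considered here.

**The estimation tasks.** A constant can be moved between $X$ and $\psi$, so $f$ is identifiable only up to rotation. We therefore use the distance $\mathrm d(\hat f,f):=\inf_\theta\|\hat f-f(\cdot-\theta)\|$, where $\|\cdot\|$ is the $L^2$-norm. The quadratic functional $q(f):=\|f-1\|^2$ is invariant under rotation. The two minimax risks are
$$\mathcal R^{\rm d}_n:=\inf_{\hat f}\sup_{f\in\mathcal E,\,\psi\in\mathcal H}\mathbb E\,\mathrm d^2(\hat f,f),\qquad\mathcal R^{\rm q}_n:=\inf_{\hat q}\sup_{f\in\mathcal E,\,\psi\in\mathcal H}\mathbb E\,(\hat q-q(f))^2 .$$

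**Methodology.** We work with the frequency blocks $\Lambda_k:=\{j:k\le|j|<2k\}$. Sums over $k$ run over powers of two. Let $f^{[k]}$ and $g^{[k]}$ be the projections onto $\Lambda_k$, and put
$$q_k:=\|f^{[k]}\|^2,\qquad a_k:=\|g^{[k]}\|,\qquad M_k:=k^{1/\beta},\qquad\lambda:=\log n .$$
Then $k^{2p}a_k^2\asymp q_k\le R^2k^{-2s}$. The drift scrambles block $k$ unless it is known to precision $1/k$, which takes about $M_k$ parameters. Indeed, by Kolmogorov and Tikhomirov (1961), for $\delta\le1$ there is a set $\mathcal N_\delta\subseteq\mathcal H$ with
$$\log|\mathcal N_\delta|\lesssim\delta^{-1/\beta},\qquad\min_{w\in\mathcal N_\delta}\|\psi-\psi(0)-w\|_\infty\le\delta\quad\text{for all }\psi\in\mathcal H .$$

The density estimator selects the block that is most informative about the drift and uses it to align the data. It then corrects for the remaining misalignment. The estimator of $q(f)$ is built from U-statistics and does not require an estimate of $f$.

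**Minimax results.** Define
$$r_\star^2:=n^{-\frac{2s}{2s+2p+\max(1,1/\beta)}},\qquad\rho_\star^4:=n^{-\frac{8s}{4s+4p+1+1/\beta}},\qquad\delta_\star^4:=n^{-\frac{8\beta}{4\beta+1}} .$$

**Theorem 1.1 (Minimax risk for the density).** *Under (1.2), for every $\beta>0$,*
$$\big((\log n)^{-C}r_\star^2\big)\vee\delta_\star^4\ \lesssim\ \mathcal R_n^{\rm d}\ \lesssim\ \big((\log n)^2r_\star^2\big)\vee\delta_\star^4 .$$
*If $\beta>1$, then $\mathcal R_n^{\rm d}\asymp n^{-2s/(2s+2p+1)}$.*

**Theorem 1.2 (Minimax risk for the quadratic functional).** *Under (1.2), for every $\beta>0$,*
$$\mathcal R_n^{\rm q}\asymp\rho_\star^4\vee\delta_\star^4\vee n^{-1},$$
*except that the upper bound carries a factor $(\log n)^2$ when both $\beta\le1/4$ and $s=1+\beta(4p+1)$. If $\beta>1/4$ and $s>p+\frac14+\frac1{4\beta}$, the estimator attaining the upper bound satisfies, for each $f\in\mathcal E$ and $\psi\in\mathcal H$,*
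$$\sqrt n\,(\hat q-q(f))\rightsquigarrow N\big(0,\,4\operatorname{var}\ell_f(X_1+\varepsilon_1)\big),\qquad\ell_f:=\sum_{j\ne0}|\varphi_j|^{-2}g_je_j .$$

This is the limit that the usual U-statistic has on drift-free data. The classical rate $n^{-2\beta/(2\beta+1)}$ for estimating the drift itself appears in neither theorem. Our estimators use the class parameters and involve exhaustive searches, so we make no claim about adaptation or running time.

**Illustration 1.3.** The table lists the orders of the two risks, omitting the logarithmic factors described above.

| drift | density | quadratic functional |
|---|---|---|
| none | $n^{-\frac{2s}{2s+2p+1}}$ | $n^{-\frac{8s}{4s+4p+1}}\vee n^{-1}$ |
| $\beta>1$ | $n^{-\frac{2s}{2s+2p+1}}$ | $n^{-\frac{8s}{4s+4p+1+1/\beta}}\vee n^{-1}$ |
| $\frac14\le\beta\le1$ | $n^{-\frac{2s}{2s+2p+1/\beta}}$ | $n^{-\frac{8s}{4s+4p+1+1/\beta}}\vee n^{-1}$ |
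| $\beta<\frac14$ | $n^{-\frac{2s}{2s+2p+1/\beta}}\vee n^{-\frac{8\beta}{4\beta+1}}$ | $n^{-\frac{8s}{4s+4p+1+1/\beta}}\vee n^{-\frac{8\beta}{4\beta+1}}$ |

**Outline of the paper.** Sections 2 and 3 contain the upper bounds, and Sections 4 and 5 the lower bounds. Auxiliary results are collected in Appendix A.

## 2 Upper bound for the risk of density estimation

For $\beta>2$ the class $\mathcal H$ is contained in the class with $\beta=2$, and $r_\star$ is the same for both. We therefore assume $\beta\le2$. By splitting the data, we may also assume that four independent samples of size $n$ are available.

"With high probability" means outside an event of probability $O(n^{-2})$. Quantities that are undefined on such an event are given arbitrary values.

We use the blocks $k\le\kappa:=r_\star^{-1/s}$ and put $N_k:=k+\lambda M_k$. Since $s>1/2$, we have $kN_k\lesssim n$ and $ka_k^2\lesssim1$. Every real trigonometric polynomial $h$ with spectrum in $\Lambda_k$ satisfies
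$$\|h\|_\infty\le\sqrt{2k}\,\|h\|,\qquad2\pi k\|h\|\le\|h'\|\le4\pi k\|h\| .$$

For a candidate drift $w$, define
$$\hat g^{[k]}_w:=\sum_{j\in\Lambda_k}\Big(\frac1n\sum_{i=1}^ne_{-j}(Y_i-w(T_i))\Big)e_j,\qquad g_w^{[k]}:=\mathbb E\hat g_w^{[k]}=\int_0^1g^{[k]}\big(\cdot-\psi(t)+w(t)\big)\,dt .$$
If $h$ is as above with $\|h\|=1$, then $\langle h,\hat g_w^{[k]}\rangle$ is an average of independent variables with variance $O(1)$ and modulus at most $\sqrt{2k}$. Apply Bernstein's inequality on a $\frac12$-net of the unit sphere, which has at most $5^{2k}$ points, and use $kN_k\lesssim n$. With high probability,
$$\|\hat g_w^{[k]}-g_w^{[k]}\|\le C_1\sqrt{N_k/n}. \tag{2.1}$$
This holds for any one fixed $w$, and also simultaneously for all $w\in\mathcal N_{1/(200k)}$.

From the first sample compute $\hat a_k:=\max_{w\in\mathcal N_{1/(200k)}}\|\hat g_w^{[k]}\|$, and let $h_k:=\hat g_w^{[k]}/\hat a_k$ for a maximiser $w$. We call block $k$ *active* if $\hat a_k^2\ge C_2N_k/n$, where $C_2$ is a large constant.

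**Lemma 2.1 (Pilot shapes).** *Let $C_2\ge10^6C_1^2$. With high probability, an inactive block satisfies $a_k^2\lesssim N_k/n$, and an active block satisfies*
$$0.99\le\hat a_k/a_k\le1.01,\qquad\max_z\langle h_k,g^{[k]}(\cdot-z)\rangle\ge0.995\,a_k .$$

*Proof.* For the net point $w$ closest to $\psi-\psi(0)$ and all $j\in\Lambda_k$, we have $|\int e_j(\psi-w)|\ge\cos(4\pi/200)\ge0.998$. Hence $0.998\,a_k\le\max_w\|g_w^{[k]}\|\le a_k$. Together with (2.1), this gives the claim for inactive blocks.

For an active block, the right side of (2.1) is at most $0.001\,\hat a_k$. Therefore $0.997\le\hat a_k/a_k\le1.002$, and the maximiser satisfies $\langle h_k,g_w^{[k]}\rangle\ge0.999\,\hat a_k\ge0.995\,a_k$. Since $g_w^{[k]}$ is an average of rotations of $g^{[k]}$, the last claim follows. ∎

From now on we condition on a first sample for which these conclusions hold. For an active block put
$$\delta_k:=\Big(\frac{\lambda}{nk^2\hat a_k^2}\Big)^{\frac\beta{2\beta+1}},\qquad\zeta_k:=k\delta_k=\Big(\frac{\lambda M_k}{n\hat a_k^2}\Big)^{\frac\beta{2\beta+1}},\qquad\tau_k:=\zeta_k^2+\sqrt{\frac{N_k}{n\hat a_k^2}} .$$
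The constants in the next two proofs do not depend on $C_2$. By choosing $C_2$ large we may therefore take $\zeta_k$ and $\tau_k$ as small as required.

A single block can have many approximate periods, so locally it determines the drift only up to many competing shifts. The next lemma uses continuity to exclude jumps between them.

**Lemma 2.2 (Tracking the drift).** *For each active $k$, the second sample yields an estimator $\hat w_k\in\mathcal H$ such that, with high probability,*
$$\max(\psi-\hat w_k)-\min(\psi-\hat w_k)\lesssim\delta_k .$$

*Proof.* We drop the index from $a_k,\hat a_k,h_k,\delta_k$.

**The response function.** Let $G(z):=\mathbb Eh(X+\varepsilon+z)=\langle h,g^{[k]}(\cdot-z)\rangle$. Then $|G^{(i)}|\le(4\pi k)^ia$. Let $z^*$ maximise $G$ and put $h_*:=g^{[k]}(\cdot-z^*)/a$. Lemma 2.1 gives $\|h-h_*\|\le0.1$, so
$$G'(z^*)=0,\qquad-G''(z^*)=a\langle h',h_*'\rangle\ge a\big((2\pi k)^2-0.1(4\pi k)^2\big)\ge23k^2a . \tag{2.2}$$

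**Definition of the estimator.** Divide $[0,1]$ into $B:=\lceil\delta^{-1/\beta}\rceil$ equal cells. By the definition of $\delta$, we have $B\lambda/n\asymp(k\delta a)^2\lesssim1/k$.

For $w\in\mathcal H$ with $w(0)\in[0,1]$, round the values $w(i/B)$ to $\delta\mathbb Z$ and let $\bar w$ be their piecewise affine interpolation. Then $\|w-\bar w\|_\infty\lesssim\delta$, because $\beta\le2$. On each cell, $\bar w$ has at most $C\delta^{-2}\le n^C$ possible restrictions.

On a cell $I$ with affine coordinate $u\in[0,1]$, write $\Delta=\psi-\bar w$ and
$$\Gamma_1=\int_0^1G'(\Delta)\,du,\qquad\Gamma_2=\int_0^1(1-2u)G'(\Delta)\,du,\qquad\Gamma_3=\int_0^16u(1-u)G''(\Delta)\,du .$$
An unbiased estimator of $\Gamma_1$ is $\hat\Gamma_1=\frac Bn\sum_{i:T_i\in I}h'(Y_i-\bar w(T_i))$. Define $\hat\Gamma_2$ and $\hat\Gamma_3$ in the same way, inserting the weights and using $h''$ for $\hat\Gamma_3$. By Bernstein's inequality, with high probability and for all $I$ and $w$,
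$$|\hat\Gamma_1-\Gamma_1|+|\hat\Gamma_2-\Gamma_2|+k^{-1}|\hat\Gamma_3-\Gamma_3|\lesssim k\Big(\sqrt{B\lambda/n}+\sqrt k\,B\lambda/n\Big)\lesssim k^2\delta a .$$

Call $w$ *feasible* if, on every cell,
$$|\hat\Gamma_1|\vee|\hat\Gamma_2|\le C_3k^2\delta\hat a,\qquad\hat\Gamma_3\le-20k^2\hat a .$$
Choose $z^*$ modulo one so that $\psi(0)-z^*\in[0,1]$. By (2.2), $w=\psi-z^*$ is feasible when $C_3$ is large and $k\delta$ is small. Let $\hat w_k$ be any feasible function. Feasibility depends only on $\bar w$, which takes finitely many values, so the choice can be made measurably.

**Accuracy of a feasible function.** On each cell, $\Delta$ lies within $C\delta$ of an affine function $Q(u)=Q(0)+vu$. Feasibility and the bounds on $G''$ and $G'''$ give
$$\Big|\int_0^1(1-2u)G'(Q)\,du\Big|\lesssim k^2\delta a,\qquad\int_0^1u(1-u)G''(Q)\,du\le-3k^2a .$$
By integration by parts, the first integral equals $-v$ times the second. Thus $|v|\lesssim\delta$, and $\Delta$ varies by $O(\delta)$ on the cell.

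The conditions on $\hat\Gamma_1$ and $\hat\Gamma_3$ now imply, for every $t\in[0,1]$,
$$|G'(\Delta(t))|\lesssim k^2\delta a,\qquad G''(\Delta(t))\le-10k^2a .$$
The range of the continuous function $\Delta$ is an interval on which both inequalities hold. Its length is therefore $O(\delta)$. ∎

Let $\hat w$ be the estimator $\hat w_k$ of the active block with the smallest $\delta_k$, and condition on the second sample as well. Replacing $(f,\psi)$ by $(f(\cdot-\theta),\psi-\theta)$ changes neither the law of the remaining data nor the loss. We may therefore assume that $\Delta:=\psi-\hat w$ satisfies
$$\int_0^1\Delta=0,\qquad k\|\Delta\|_\infty\lesssim\zeta_k\quad\text{for every active }k. \tag{2.3}$$

**Proposition 2.3 (Upper bound for one block).** *Put $\gamma:=\frac{8\beta}{4\beta+1}$ and $\gamma':=1\wedge\frac{8\beta}{2\beta+1}$. For each active $k$ there is an estimator $\tilde g^{[k]}$ such that, with high probability over the third sample and in expectation over the fourth,*
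$$\mathbb E\|\tilde g^{[k]}-g^{[k]}\|^2\lesssim\frac{N_k}n+\mathbb 1_{\{\beta<1/4\}}\,a_k^2\Big\{\Big(\frac{M_k}{na_k^2}\Big)^\gamma+\lambda\Big(\frac{M_k}{na_k^2}\Big)^{\gamma'}\Big\}.$$

*Proof.* We drop the block index and put $x:=n\hat a^2\ge M$.

**The aligned estimator.** Let $Z:=k\Delta$, $\mu_i:=\int Z^i$ and $\nu_j:=2\pi j/k$. The coefficients of $g_{\hat w}$ are $g_jS_j$, where by (2.3)
$$S_j=\int_0^1\exp(-\mathrm i\nu_jZ)=1-\tfrac12\nu_j^2\mu_2+\tfrac{\mathrm i}6\nu_j^3\mu_3+O(\zeta^4). \tag{2.4}$$
Compute $\hat g:=\hat g_{\hat w}$ from the third sample. By (2.1) and (2.4), $\|\hat g-g\|\lesssim\tau a$ with high probability. If $\beta\ge1/2$, then $\zeta^4\le\lambda M/x$, so $\tau^2a^2\lesssim N/n$ and we take $\tilde g:=\hat g$.

**Moments of the misalignment.** Let $\beta<1/2$. Put $b:=-k\hat g'/\|\hat g'\|^2$ and $b_0:=-kg'/\|g'\|^2$. Then $\|b_0\|\lesssim1/a$ and $\|b-b_0\|\lesssim\tau/a$. Define
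$$\Phi(z):=\langle b,g(\cdot-z/k)\rangle,\qquad\Phi_0(z):=\langle b_0,g(\cdot-z/k)\rangle .$$
The function $\Phi_0$ is a multiple of the derivative of an autocorrelation, so it is odd. It satisfies $\Phi_0'(0)=1$, and its first three derivatives are $O(1)$. Moreover, $|\Phi-\Phi_0|+|\Phi'-\Phi_0'|\lesssim\tau$.

In the fourth sample put $V_i:=b(Y_i-\hat w(T_i))$. The regression function $F(t):=\mathbb E[V\mid T=t]$ satisfies
$$F=\Phi(Z)=\Phi(0)+Z+O(\tau\zeta),\qquad\Phi(0)=O(\tau).$$
Since $\int Z=0$ and $\zeta^2\le\tau$, it follows that $\int F^i=\mu_i+O(\tau^2)$ for $i=2,3$.

We also have $|F|\lesssim1$, $|F(t)-F(u)|\lesssim(M|t-u|)^\beta$ and $\mathbb E[V^2\mid T]\lesssim\|b\|^2\lesssim n/x$. Lemma A.1 therefore provides estimators $\hat\mu_2,\hat\mu_3$, which we truncate to $[-1,1]$, such that
$$\mathbb E(\hat\mu_i-\mu_i)^2\lesssim\tau^4+x^{-1}+(M/x)^\gamma .$$

**The correction.** Set $\tilde g_j:=\hat g_j\big(1+\frac12\nu_j^2\hat\mu_2-\frac{\mathrm i}6\nu_j^3\hat\mu_3\big)$. By (2.1) and (2.4),
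$$\|\tilde g-g\|\lesssim\sqrt{N/n}+a\big(\zeta^4+|\hat\mu_2-\mu_2|+|\hat\mu_3-\mu_3|\big).$$
Since $\tau^4\lesssim\zeta^8+N/x$, the mean square is at most a constant times
$$N/n+a^2\big\{(M/x)^\gamma+(\lambda M/x)^{8\beta/(2\beta+1)}\big\}.$$
Here $\lambda M/x\le1$, and both exponents are at least one when $\beta\ge1/4$. This gives the claim. ∎

*Proof of the upper bounds in Theorem 1.1.* Let $\hat f$ be the projection of
$$1+\sum_{k\text{ active}}\ \sum_{j\in\Lambda_k}\varphi_j^{-1}\tilde g^{[k]}_je_j$$
onto the $L^2$-ball of radius $\sqrt{1+R^2}$. The $O(\lambda)$ exceptional events contribute $O(1/n)$ to the risk. The blocks $k>\kappa$ contribute $O(r_\star^2)$. Lemma 2.1 and Proposition 2.3 give
$$\mathbb E\,\mathrm d^2(\hat f,f)\lesssim r_\star^2+\frac{\kappa^{2p}(\kappa+\lambda\kappa^{1/\beta})}n+\mathbb 1_{\{\beta<1/4\}}\big(\Sigma(\gamma)+\lambda\Sigma(\gamma')\big),$$
where
$$\Sigma(y):=\sum_{k\le\kappa}k^{-2s(1-y)}\big(k^{2p+1/\beta}/n\big)^y .$$
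The second term in the risk bound is $O(\lambda r_\star^2)$, and it is $O(r_\star^2)$ if $\beta>1$.

Let $\beta<1/4$. The summand of $\Sigma(y)$ is a power of $k$, with value $n^{-y}$ at $k=1$ and $r_\star^2$ at $k=\kappa$. Hence $\Sigma(y)\lesssim n^{-y}+\lambda r_\star^2$. Finally, $n^{-\gamma}=\delta_\star^4$ and $\gamma'>\gamma$. ∎

## 3 Upper bound for the risk of quadratic functional estimation

Put $\sigma_k^2:=k^{2p}/n$ and
$$\ell_k:=\sum_{j\in\Lambda_k}|\varphi_j|^{-2}g_je_j,\qquad\mathbb G_k:=\frac2n\sum_{i=1}^n\big(\ell_k(X_i+\varepsilon_i)-q_k\big).$$
The variable $\mathbb G_k$ is centred and does not involve the drift.

Let $w$ be a candidate drift. Let $\mathcal V\subseteq L^2[0,1]$ be the complex span of finitely many real orthonormal functions, with projection kernel $\Pi_{\mathcal V}$. Denote by $\hat q_k(w,\mathcal V)$ the U-statistic with the real symmetric kernel
$$\Pi_{\mathcal V}(t,t')\sum_{j\in\Lambda_k}|\varphi_j|^{-2}e_j\big(y-w(t)-y'+w(t')\big). \tag{3.1}$$
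For $w=0$ and $\mathcal V=\mathbb C$, the constant functions, this is one block of the estimator of Schluttenhofer and Johannes (2020).

**Proposition 3.1 (Upper bound for one block).** *Let $\eta\in(0,1]$ and $H:=(k/\sqrt\eta)^{1/\beta}$.*

*(a) Let $\beta\le1$, let $\mathcal V$ consist of the step functions on $\lceil H\rceil$ equal cells, and put $\hat q_k:=\hat q_k(0,\mathcal V)$. Then*
$$\|\hat q_k-q_k-\mathbb G_k\|_{L^2(\mathbb P)}\lesssim\eta q_k+\sigma_k^2\sqrt{kH}.$$

*(b) Let $\beta>1$ and $kH\le n$, and put $\hat q_k:=\max_{w\in\mathcal N_{\sqrt\eta/k}}\hat q_k(w,\mathbb C)$. Then*
$$\|\hat q_k-q_k-\mathbb G_k\|_{L^2(\mathbb P)}\lesssim\eta q_k+\sigma_k^2\big(\sqrt{kH}+H\big).$$

*Proof.* Integrating (3.1) over the second observation gives
$$\ell_k(y-\psi(t))-\sum_{j\in\Lambda_k}|\varphi_j|^{-2}g_j\,\big[(\mathrm{Id}-\Pi_{\mathcal V})e_j(w-\psi)\big](t)\,e_j(y-w(t)). \tag{3.2}$$
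The Hoeffding decomposition therefore reads
$$\hat q_k(w,\mathcal V)-q_k-\mathbb G_k=-D_w+A_w+U_w,\qquad D_w:=\sum_{j\in\Lambda_k}|f_j|^2\big\|(\mathrm{Id}-\Pi_{\mathcal V})e_j(w-\psi)\big\|^2 .$$
Here $U_w$ is canonical, and $-A_w/2$ is the centred empirical mean of the sum in (3.2). By Parseval's identity and the boundedness of $g$, that sum has second moment $O(k^{2p}D_w)$.

(a) Step functions approximate $e_j(-\psi)$ with error $O(kH^{-\beta})=O(\sqrt\eta)$, so $D_0\lesssim\eta q_k$. Next, $\|A_0\|_{L^2(\mathbb P)}\lesssim\sigma_k\sqrt{D_0}\le D_0+\sigma_k^2$. The kernel (3.1) has second moment $O(k^{4p}kH)$, so $\|U_0\|_{L^2(\mathbb P)}\lesssim\sigma_k^2\sqrt{kH}$.

(b) The sum in (3.2) is now bounded by $2\sum_{j\in\Lambda_k}|f_j|/|\varphi_j|\lesssim k^p$. The functions $e_j(y-w(t))$ are orthonormal for Lebesgue measure, and the observations have a bounded density. Hence the four norms of (3.1) appearing in Lemma A.2 are at most $Ck^{2p}$ times $\sqrt k$, $1$, $\sqrt k$ and $k$, respectively.

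For $y>0$, apply Bernstein's inequality and Lemma A.2 at level $x=\log|\mathcal N_{\sqrt\eta/k}|+y\lesssim H(1+y)$. With probability at least $1-C\exp(-y)$, all $w$ in the net satisfy
$$|A_w|\le C\big(\sigma_k\sqrt{D_wx}+\sigma_k^2x\big)\le D_w+C'\sigma_k^2x,$$
$$|U_w|\lesssim\sigma_k^2\Big(\sqrt{kx}+x+\sqrt{k/n}\,x^{3/2}+kx^2/n\Big).$$
Since $kH\le n$, on this event
$$-2D_w-\Xi\le\hat q_k(w,\mathbb C)-q_k-\mathbb G_k\le\Xi,\qquad\Xi:=C\sigma_k^2\big(\sqrt{kH}+H\big)(1+y)^2 .$$
The net point closest to $\psi-\psi(0)$ has $D_w\lesssim\eta q_k$. Taking the maximum over $w$ and integrating over $y$ proves the claim. ∎

*Proof of the upper bound and the limit law in Theorem 1.2.* Put
$$r:=\rho_\star^2\vee\delta_\star^2\quad\text{if }\beta\le1,\qquad r:=\rho_\star^2\vee n^{-2\beta/(2\beta+1)}\quad\text{if }\beta>1 .$$
Let $K:=r^{-1/(2s)}$ and $\hat q:=\sum_{k\le K}\hat q_k$, where block $k$ uses $\eta_k:=(k/K)^{2s}$. By (1.2),
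$$\sum_{k\le K}\eta_kq_k+\sum_{k>K}q_k\le R^2r .$$

We have $H_k=k^{(1-s)/\beta}r^{-1/(2\beta)}$, so $\sigma_k^2\sqrt{kH_k}$ is a power of $k$. Its values at $k=1$ and $k=K$ are
$$n^{-1}r^{-1/(4\beta)}\le r,\qquad n^{-1}K^{2p+1/2+1/(2\beta)}\le r,$$
because $r\ge\delta_\star^2$ and $r\ge\rho_\star^2$. For $\beta>1$, the power $\sigma_k^2H_k$ is likewise at most $r$ at both ends, and hence for all $k\le K$. This also gives $kH_k/n\le Kr\le1$, as required in part (b). Summing over the blocks,
$$\Big\|\hat q-q(f)-\sum_{k\le K}\mathbb G_k\Big\|_{L^2(\mathbb P)}\lesssim\lambda r. \tag{3.3}$$

The factor $\lambda$ can be dropped unless one of these powers has exponent zero. This happens in two cases.

- If $s=1+\beta(4p+1)$, then $\rho_\star=\delta_\star$. Thus $\lambda r=o(n^{-1/2})$ unless $\beta\le1/4$.
- If $\beta>1$ and $s=1+2\beta p$, then $s>p+\frac14+\frac1{4\beta}$. Again $\lambda r=o(n^{-1/2})$.

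The linear term satisfies
$$\operatorname{var}\Big(\sum_{k\le K}\mathbb G_k\Big)\lesssim\frac1n\sum_{k\le K}k^{2p}q_k\lesssim\frac{1\vee K^{2p-2s}}n\le\frac1n+r^2 .$$
Since $r^2\le\rho_\star^4\vee\delta_\star^4\vee n^{-1}$, the upper bound follows.

If $\beta>1/4$ and $s>p+\frac14+\frac1{4\beta}$, then $\lambda r=o(n^{-1/2})$ and $\sum_{k\le K}\ell_k\to\ell_f$ in $L^2$. The limit law follows from (3.3) and the central limit theorem. ∎

## 4 Lower bound for the risk of density estimation

We use the standard reduction to two priors on $\mathcal E\times\mathcal H$ (Tsybakov, 2009, Chapter 2). If their mixtures are at total variation distance at most $1/2$ and their targets are at distance at least $t$, then the minimax squared risk is at least $t^2/16$.

If $\mathsf p_0$ is a positive density and $\mathsf p,\mathsf p'$ are independent copies of a random density, then
$$1+\chi^2\big(\mathbb E\,\mathsf p^{\otimes n},\mathsf p_0^{\otimes n}\big)=\mathbb E\Big(\int\frac{\mathsf p\mathsf p'}{\mathsf p_0}\Big)^n\le\mathbb E\exp\Big(n\int\frac{(\mathsf p-\mathsf p_0)(\mathsf p'-\mathsf p_0)}{\mathsf p_0}\Big). \tag{4.1}$$

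The first result is the main lower bound. Signals with two neighbouring frequencies are used by Bandeira et al. (2020) for independent uniform shifts. Here the shifts are dependent and confined to a short arc, so we control the marginal likelihood by analytic continuation. Using the absence of complex zeros in this way is an idea from the study of partition functions; see Barvinok (2016).

**Proposition 4.1 (A drift hides relative phases).** *Let $\beta\le1$. There are two densities in $\mathcal E$, depending on $n$, at squared distance $\mathrm d^2\gtrsim\lambda^{-C}r_\star^2$, and a common prior on $\mathcal H$, such that the total variation distance between the two mixtures tends to zero.*

*Proof.* **Construction of the hypotheses.** Put
$$m:=\lceil\lambda\rceil,\quad k:=\Big\lceil\big(n\lambda^{2+2/\beta}\big)^{\frac1{2s+2p+1/\beta}}\Big\rceil,\quad M:=\Big\lfloor\Big(\frac{Lk}{2\lambda^2}\Big)^{1/\beta}\Big\rfloor,\quad\alpha:=c\,(mk)^{-s-p}.$$
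Then $1\le M\le n$, $\alpha\lambda\to0$ and $n\alpha^2/M\lesssim\lambda^{-2}$. Define
$$g^\omega(y):=1+\alpha\cos(2\pi mky)+\alpha\cos\big(2\pi((m+1)ky+\omega)\big),$$
and let $f^\omega$ have the coefficients $g_j^\omega/\varphi_j$. For small $c$ and real $\omega$ we have $f^\omega\in\mathcal E$.

We compare $\omega=0$ with $\omega=1/(2m)$. For every real $\vartheta$,
$$m\big((m+1)\vartheta+\tfrac1{2m}\big)-(m+1)(m\vartheta)=\tfrac12 .$$
Hence one of $m\vartheta$ and $(m+1)\vartheta+\frac1{2m}$ is at distance at least $1/(4m+2)$ from $\mathbb Z$. It follows that
$$\mathrm d^2(f^0,f^{1/(2m)})\gtrsim m^{-2}(mk)^{-2s}\gtrsim\lambda^{-C}r_\star^2 .$$

**Definition of the mixtures.** Let $\xi_0,\dots,\xi_M$ be independent with law $\mathrm N_\theta:=N(\theta,\lambda^2)$. Let $\psi$ be affine on each cell $I_i:=[(i-1)/M,i/M]$, with $\psi(i/M)=\xi_i/k$.

Consider the auxiliary model with density $g^\omega(y-\psi(t))$, replaced by $1$ on the cells where $|\xi_i-\xi_{i-1}|>2\lambda^2$. Its mixture density at the observed data is
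$$\mathcal Z(\omega,\theta)=\int\prod_{i=1}^MK_i^\omega(z_{i-1},z_i)\prod_{i=0}^M\mathrm N_\theta(dz_i),$$
where $K_i^\omega(\xi_{i-1},\xi_i)$ is the product of these densities over the observations in cell $I_i$.

For $\theta=0$, the event $\max_i|\xi_i|\le\lambda^2$ has probability tending to one. On this event nothing is replaced, and
$$|\psi(t)-\psi(u)|\le2\lambda^2k^{-1}\big(1\wedge M|t-u|\big)\le L|t-u|^\beta .$$
Our prior is the law of $\psi$ conditioned on this event. It therefore suffices to compare $\mathcal Z(0,0)$ with $\mathcal Z(1/(2m),0)$.

**Each cell is almost uninformative.** Let $\Omega$ be the event that every cell contains at most $C(n/M+\lambda)$ observations and that
$$\Big|\sum_{l:T_l\in I_i}e(jY_l-vMT_l)\Big|\le C\Big(\frac{\alpha n}M+\sqrt{\frac{\lambda n}M}+\lambda\Big)$$
for all $i$, both $j\in\{mk,(m+1)k\}$, and all $|v|\le2(m+1)\lambda^2$.

Given $\xi$, the observations are independent with a density within $2\alpha$ of $1$. Bernstein's inequality, applied on a grid of mesh $n^{-2}$ in $v$, shows that the probability of $\Omega$ tends to one under both mixtures.

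Fix data in $\Omega$ and let $\omega$ be complex with $|\operatorname{Im}\omega|\le1$. Each factor of $K_i^\omega$ is $1+O(\alpha)$. Using $\log(1+u)=u+O(|u|^2)$, we obtain, uniformly in real $z,z'$,
$$|\log K_i^\omega(z,z')|\lesssim\frac{\alpha^2n}M+\alpha\sqrt{\frac{\lambda n}M}+\alpha\lambda\longrightarrow0 .$$
In particular, $|K_i^\omega-1|\le1/20$.

**A zero-free region.** For complex $\theta$ with $|\operatorname{Im}\theta|\le\lambda$, the Gaussian density defines a complex measure $\mathrm N_\theta$. It has total mass one and total variation at most $\exp(1/2)<2$. Put $F_0:=1$ and
$$F_i(z'):=\int F_{i-1}(z)K_i^\omega(z,z')\,\mathrm N_\theta(dz),\qquad\mathcal Z_i:=\int F_i\,d\mathrm N_\theta .$$
The $\mathcal Z_i$ are entire in $(\omega,\theta)$, with $\mathcal Z_0=1$ and $\mathcal Z_M=\mathcal Z$.

Suppose that $\mathcal Z_{i-1}\ne0$ and $|F_{i-1}|\le2|\mathcal Z_{i-1}|$, as is true for $i=1$. Then
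$$\Big|\frac{F_i}{\mathcal Z_{i-1}}-1\Big|\le2\cdot\frac1{20}\cdot2=\frac15,\qquad\Big|\frac{\mathcal Z_i}{\mathcal Z_{i-1}}-1\Big|\le\frac25,\qquad\Big|\frac{F_i}{\mathcal Z_i}\Big|\le\frac{6/5}{3/5}=2 .$$
By induction these bounds hold for all $i$. With the principal logarithm, $\mathcal L:=\sum_{i=1}^M\operatorname{Log}(\mathcal Z_i/\mathcal Z_{i-1})$ is therefore a holomorphic logarithm of $\mathcal Z$, and
$$|\mathcal L|\le M\quad\text{on }\{|\operatorname{Im}\omega|\le1,\ |\operatorname{Im}\theta|\le\lambda\}.$$

**Symmetry.** We have
$$g^{\omega+1}(y)=g^\omega(y-1/k)=g^{\omega+1/m}\big(y-1/(mk)\big)=g^\omega(y),$$
and the replacement rule depends only on differences of the $\xi_i$. Hence every $\mathcal Z_i$ is invariant under translation of $(\omega,\theta)$ by $(1,0)$, $(0,1)$ and $(1/m,1/m)$. This holds first for real arguments and then, by the identity theorem, for complex ones. The same is true of $\mathcal L$.

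For real arguments, expand $\mathcal L=\sum_{a,b\in\mathbb Z}c_{ab}\,e(a\omega+b\theta)$. Shifting the contours of integration gives
$$|c_{ab}|\le M\exp\big(-2\pi(|a|+\lambda|b|)\big).$$
The third invariance forces $c_{ab}=0$ unless $m$ divides $a+b$. Every remaining nonconstant term thus has $b\ne0$ or $|a|\ge m$. Consequently $|\mathcal L-c_{00}|\lesssim M\exp(-2\pi\lambda)\le n^{1-2\pi}$.

So $\mathcal Z(1/(2m),0)/\mathcal Z(0,0)\to1$ uniformly on $\Omega$, which completes the proof. ∎

The second obstruction is a small, fast drift that acts like an additional convolution.

**Proposition 4.2 (A drift hides amplitudes).** *For every $\beta>0$ there are $f^0,f^1\in\mathcal E$ with*
$$\mathrm d(f^0,f^1)\gtrsim\delta_\star^2,\qquad q(f^1)-q(f^0)\gtrsim\delta_\star^2,$$
*and priors on $\mathcal H$ for which the two mixtures are at total variation distance at most $1/2$.*

*Proof.* **Construction of the hypotheses.** Put $\alpha:=(R\wedge1)/8$, $\delta:=c\delta_\star$ and $B:=\lceil n^{2/(4\beta+1)}\rceil$, and let
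$$f^0(x):=1+2\alpha\cos2\pi x,\qquad f^1(x):=1+2\alpha\exp(\delta^2)\cos2\pi x .$$
These densities have the required separation. With $f^0$ we take $\psi=0$, which gives an observation density $\mathsf p_0\ge1/2$.

Let $b$ be smooth and supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}b^2(\cdot-i)=1$. The function
$$J(u):=\frac1{2\pi}\arcsin\Big(u\sqrt{\big(1-\exp(-2u^2)\big)/u^2}\Big)$$
is smooth, vanishes at zero and satisfies $\cos(2\pi J(u))=\exp(-u^2)$. With $f^1$ we take
$$\psi(t):=\sum_{i=0}^B\xi_iJ\big(\delta\,b(Bt-i)\big),$$
where the $\xi_i$ are independent uniform signs. The derivative of order $l$ of $\psi$ is $O(\delta B^l)$, and $\delta B^\beta\lesssim c$. Thus $\psi\in\mathcal H$ for small $c$.

**Bound for the $\chi^2$-divergence.** For every $t$ we have $\mathbb E\,e(\pm\psi(t))=\exp(-\delta^2)$. The resulting random density $\mathsf p$ therefore satisfies $\mathbb E\mathsf p=\mathsf p_0$ and $|\mathsf p-\mathsf p_0|\lesssim\delta$.

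Split the last integral in (4.1) over the $B$ time cells. Each piece is centred and of size $O(\delta^2/B)$. The pieces with even index are independent, and so are those with odd index. The inequalities of Cauchy–Schwarz and Hoeffding give
$$1+\chi^2\le\exp(Cn^2\delta^4/B)\le\exp(Cc^4),$$
which is at most $2$ for small $c$. ∎

*Proof of the lower bounds in Theorem 1.1.* In view of Propositions 4.1 and 4.2, it remains to check that the drift-free lower bound holds for the loss $\mathrm d^2$.

Take $\psi=0$, $k:=\lceil n^{1/(2s+2p+1)}\rceil$ and $\alpha:=ck^{-s-p-1/2}\le cn^{-1/2}$. Let $g_j:=\alpha\tau_{|j|}$ for $j\in\Lambda_k$, with $\tau\in\{0,1\}^k$, and let all other nonconstant coefficients vanish. For small $c$, the corresponding $f$ lie in $\mathcal E$ and $g\ge1/2$. Neighbouring hypotheses have $\chi^2$-divergence $O(c^2/n)$ per observation.

Since $\mathrm d^2(\hat f,f)\ge\sum_j(|\hat f_j|-|f_j|)^2$, Assouad's lemma gives $\mathcal R_n^{\rm d}\gtrsim k^{2p+1}\alpha^2\asymp n^{-2s/(2s+2p+1)}$. ∎

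**Remark 4.3 (Testing need not be faster than estimation).** Propositions 4.1 and 4.2 each involve only two densities. For $\beta\le1$ there are therefore a null density and a single alternative in $\mathcal E$, depending on $n$, at squared distance at least $(\log n)^{-C}\mathcal R_n^{\rm d}$, for which the maximal error probabilities of any test sum to at least $1/2$.

## 5 Lower bound for the risk of quadratic functional estimation

The term $\rho_\star^4$ comes from a comparison with the uniform density. The multiscale prior below is modelled on the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) use for detection bounds.

**Proposition 5.1 (Lower bound near the uniform density).** *For every $\beta>0$, $\mathcal R_n^{\rm q}\gtrsim\rho_\star^4$.*

*Proof.* **Definition of the mixture.** Let $k:=\lceil n^{2/(4s+4p+1+1/\beta)}\rceil$ and $\alpha:=ck^{-s-p-1/2}$. Put $g_j:=\alpha\tau_{|j|}$ for $j\in\Lambda_k$, with independent uniform signs $\tau_j$, and let all other nonconstant coefficients vanish. For small $c$, the corresponding $f$ lie in $\mathcal E$ and satisfy $q(f)\gtrsim\rho_\star^2$.

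Let $b$ be smooth, supported in $[0,3]$ and equal to $1$ on $[1,2]$. Let the $\xi_{li}$ be independent, with a common smooth density supported in $[-1,1]$. Put $M:=\lfloor c_1k^{1/\beta}\rfloor$ and
$$W(t):=\sum_{l\ge0:\,2^l\le M}2^{l\beta/2}\sum_{i\in\mathbb Z}\xi_{li}\,b(2^{-l}t-i),\qquad\psi(t):=W(Mt)/k .$$
Level $l$ contributes at most $C2^{-l\beta/2}M^\beta/k$ to each seminorm defining $\mathcal H$. Hence $\psi\in\mathcal H$ for small $c_1$.

**Decorrelation.** The process $W$ is adapted to $\mathcal F_u:=\sigma(\xi_{li}:2^li<u)$. If $2\le t-u\le M$, choose $l$ and $i$ with
$$(t-u)/4<2^l\le(t-u)/2,\qquad2^{-l}t-i\in[1,2).$$
Then $\xi_{li}$ is not among the variables generating $\mathcal F_u$, and it has coefficient $2^{l\beta/2}$ in $W(t)$. Its characteristic function decays faster than any power. For all $x\ge1$ and $0\le u\le t\le M$ we thus have
$$\big|\mathbb E[e(xW(t))\mid\mathcal F_u]\big|\lesssim(1+t-u)^{-2}. \tag{5.1}$$

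Condition on an independent copy $W'$, with corresponding drift $\psi'$, and put $S_j:=\int_0^1e_j(\psi-\psi')$ for $k\le j<2k$. By (5.1),
$$\mathbb E[MS_j\mid\mathcal F_u]=\int_0^ue\big(\tfrac jk(W-W')\big)+O(1).$$
Along $u=0,\dots,M$ this martingale has a bounded initial value and bounded increments. Azuma's inequality gives $\mathbb E\exp(c_2M|S_j|^2)\le2$ for some $c_2>0$.

**Bound for the $\chi^2$-divergence.** Apply (4.1) with $\mathsf p_0=1$, average over the signs, and use Jensen's inequality:
$$1+\chi^2\le\mathbb E\prod_{j=k}^{2k-1}\cosh\big(2n\alpha^2\operatorname{Re}S_j\big)\le\max_j\,\mathbb E\exp\big(2n^2\alpha^4k|S_j|^2\big).$$
Since $n^2\alpha^4k\le c^4k^{1/\beta}\lesssim c^4M$, the right side is at most $2$ for small $c$. The uniform density has $q=0$, so the claim follows. ∎

*Proof of the lower bound in Theorem 1.2.* Propositions 5.1 and 4.2 give the terms $\rho_\star^4$ and $\delta_\star^4$. For the term $n^{-1}$, take $\psi=0$ and compare the densities $1+2\alpha\cos2\pi x$ with $\alpha=c$ and $\alpha=c(1+n^{-1/2})$. Their functionals differ by at least $4c^2n^{-1/2}$, while the $\chi^2$-divergence per observation is $O(c^2/n)$. ∎

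## A Appendix

### A.1 Moments of a rough regression function

The following lemma adapts the Haar estimators of cubic functionals of Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). We give a proof because the dependence on $M$ and $x$ matters.

**Lemma A.1.** *Let $\beta\le1$ and $1\le M\le x$. Let $(T_i,V_i)_{i\le n}$ be i.i.d. with $T_i$ uniform on $[0,1]$, and put $F(t):=\mathbb E[V\mid T=t]$. Assume*
$$|F|\lesssim1,\qquad|F(t)-F(u)|\lesssim(M|t-u|)^\beta,\qquad\mathbb E[V^2\mid T]\lesssim n/x .$$
*Then $\int F^2$ and $\int F^3$ can be estimated with mean squared error $O\big(x^{-1}+(M/x)^{8\beta/(4\beta+1)}\big)$.*

*Proof.* For a power of two $A$, let $\Pi_A$ be the projection kernel onto the step functions on $A$ equal cells, and put $F_A:=\Pi_AF$. Then $\|F-F_A\|_\infty\lesssim(M/A)^\beta$.

For $A\le B$, the U-statistic with kernel $V_1V_2V_3\Pi_A(T_1,T_2)\Pi_B(T_2,T_3)$ is unbiased for $J(A,B):=\int F_AF_B^2$. Conditioning this kernel on one, two or three observations gives second moments of order at most $n/x$, $B(n/x)^2$ and $AB(n/x)^3$. By the Hoeffding decomposition, its variance is
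$$O\big(x^{-1}+B/x^2+AB/x^3\big).$$
Likewise, the kernel $V_1V_2\Pi_B(T_1,T_2)$ estimates $\int F_B^2$ with variance $O(x^{-1}+B/x^2)$.

Choose powers of two $A\le D\le B$ with
$$B\asymp M(x/M)^{2/(4\beta+1)},\qquad A\asymp x\wedge B,\qquad D\asymp\sqrt{AB}.$$
We estimate $\int F^2$ through $\int F_B^2$, and $\int F^3$ through $J(D,D)+3J(A,B)-3J(A,D)$. Both variances are $O(x^{-1}+B/x^2)$.

The first bias has modulus $\int(F-F_B)^2\lesssim(M/B)^{2\beta}$. By the orthogonality of martingale differences, the second is, up to sign,
$$3\int(F_D-F_A)(F-F_D)^2+\int(F-F_D)^3+3\int F_A(F-F_B)^2 .$$
Its modulus is at most a constant times $(M^3/(A^2B))^\beta+(M/B)^{2\beta}$. This is $O((M/B)^{2\beta})$, because $MB\lesssim x^2\wedge B^2\asymp A^2$.

Finally, $(M/B)^{4\beta}+B/x^2\lesssim(M/x)^{8\beta/(4\beta+1)}$. ∎

### A.2 An exponential inequality for U-statistics

The next result is due to Giné, Latała and Zinn (2000); see also Giné and Nickl (2016, Theorem 3.4.8). It is stated there for canonical kernels. Passing to the canonical part multiplies each of the four norms below by at most $4$.

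**Lemma A.2.** *Let $U$ be the canonical part of the second-order U-statistic with bounded symmetric kernel $h$, based on $n$ i.i.d. observations with law $P$. Let $\|h\|_{\rm op}$ be the norm of $h$ as an integral operator on $L^2(P)$. There is a universal constant $C$ such that, for all $x>0$, with probability at least $1-C\exp(-x)$,*
$$|U|\le C\Big(\frac{\|h\|_{L^2(P\otimes P)}\sqrt x}n+\frac{\|h\|_{\rm op}\,x}n+\frac{\sup_z\|h(z,\cdot)\|_{L^2(P)}\,x^{3/2}}{n^{3/2}}+\frac{\|h\|_\infty x^2}{n^2}\Big).$$
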